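# A THRESHOLD FOR DECIDING AND CERTIFYING CONVEXITY OF A PRODUCT OF POSITIVE DEFINITE QUADRATIC FORMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider products of positive definite quadratic forms whose pairwise relative condition numbers are at most $K$. Lin and Sinnamon found that $17+12\sqrt2$ separates the convex from the nonconvex products of two factors. We show that the same number is a threshold for deciding and certifying the convexity of longer products. For every $K>17+12\sqrt2$, with the dimension and the number of factors part of the input, deciding convexity is complete for the universal theory of the reals, and it is strongly coNP-hard even for diagonal forms. For such $K$ there is also a convex product none of whose powers is sos-convex. For every $K<17+12\sqrt2$, all products with at least $m_0(K)$ factors are sos-convex, where $m_0(K)$ does not depend on the dimension.

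**Key words.** quadratic form, condition number, sos-convexity, existential theory of the reals, Legendre-Fenchel transform.

**AMS subject classifications.** 90C25, 90C60, 15A63, 14P10, 68Q17

## 1. Introduction

The Legendre-Fenchel conjugate
$$f^*(\xi)=\sup_{y\in\mathbf R^n}\ \xi^Ty-f(y)$$
of a positive definite quadratic form is found by inverting a matrix. Hiriart-Urruty [9] asked for the conjugate of a product of two such forms. Zhao gave formulas for two factors [21] and for any number of factors [22], assuming that the product is convex. Xia [20] later removed this assumption for two factors. Zhao's formulas raise the question studied here: how can one tell that such a product is convex?

Let $A_1,\dots,A_m$ be real symmetric positive definite $n\times n$ matrices, and put
$$q_i(y)=y^TA_iy,\qquad f=q_1\cdots q_m,\qquad H_f(x,y)=x^T\nabla^2f(y)x .$$
Let $\kappa_{i,j}$ be the condition number of $A_i^{-1/2}A_jA_i^{-1/2}$. It is the ratio of the largest to the smallest value of $q_j/q_i$, so it is unaffected by scaling the factors or by an invertible linear change of variables. We call the product, or the tuple of matrices, *$K$-conditioned* if $\kappa_{i,j}\le K$ for all $i,j$. Throughout,
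$$K_*=17+12\sqrt2=(1+\sqrt2)^4 .$$
Improving a condition from [22], Lin and Sinnamon proved the following.

**Proposition 1.1.** [13] *The product $f$ is convex if*
$$\sum_{j=1}^m\left(\frac{\sqrt{\kappa_{i,j}}-1}{\sqrt{\kappa_{i,j}}+1}\right)^2\le\frac12\qquad(i=1,\dots,m).$$
*When $m=2$, it is convex if and only if $\kappa_{1,2}\le K_*$.*

One eigenvalue computation therefore settles the case of two factors. Lin and Sinnamon showed by example that their condition is not necessary for three. An elementary argument, included as a preliminary in Lemma 2.1, shows that all $K_*$-conditioned products are convex. One might hope for an efficient necessary and sufficient test in general, or at least for condition numbers slightly above $K_*$. Our first theorem excludes this unless $\mathrm P=\mathrm{NP}$.

Recall that $\exists\mathbf R$ is the class of problems reducible in polynomial time to the solvability of systems of real polynomial equations and inequalities [19]. The class $\forall\mathbf R$ of their complements contains coNP. The exponential time hypothesis (ETH) asserts that for some $\epsilon>0$, 3-SAT in $\nu$ variables cannot be solved in time $O(2^{\epsilon\nu})$; see [11].

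**Theorem 1.2.** *Fix $K>K_*$. Consider the problem of deciding whether a $K$-conditioned product, given by rational matrices $A_1,\dots,A_m$, is convex. Both $m$ and $n$ are part of the input, whose length is denoted by $\ell$.*

*(a) The problem is $\forall\mathbf R$-complete.*

*(b) It is strongly coNP-hard even for diagonal matrices.*

*(c) It can be solved in time $\ell^{O(m)}$. Under ETH there is $c=c(K)>0$ such that, for every sufficiently large $m$, it cannot be solved in time $O(\ell^{cm})$ for diagonal products with at most $m$ factors.*

The standard algebraic certificate of convexity is due to Helton and Nie [7]: $f$ is *sos-convex* if $H_f$ is a sum of squares of polynomials in $(x,y)$. Our second theorem shows that, for long products, this certificate has the same threshold.

**Theorem 1.3.** *(a) For every $1\le K<K_*$ there is $m_0=m_0(K)$ such that every $K$-conditioned product of at least $m_0$ factors, in any dimension, is sos-convex. In particular, $f^k$ is sos-convex for every $K$-conditioned product $f$ and every integer $k\ge m_0$.*

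*(b) For every $K>K_*$ there is a convex $K$-conditioned product $f$ on $\mathbf R^6$ such that no power $f^k$, $k\ge1$, is sos-convex. Moreover, $gH_{f^k}$ is not a sum of squares for any polynomial $g(x,y)$ that is positive whenever $x\ne0$ and $y\neq0$.*

*Remark.* For general quartic polynomials, Ahmadi, Olshevsky, Parrilo and Tsitsiklis [1] proved that deciding convexity is strongly coNP-hard, and Bläser, Dutta and Jindal [4] proved that it is $\forall\mathbf R$-complete. Convex polynomials that are not sos-convex were found by Ahmadi and Parrilo [2, 3]. These results do not address products of positive definite quadratic forms, for which the quartic case is easy by Proposition 1.1. The upper bound in Theorem 1.2(c) is a direct application of a theorem of Grigoriev and Pasechnik [5].

Theorem 1.3 expresses the conjugate as the value of a semidefinite program.

**Corollary 1.4.** *If $K<K_*$ and $f$ is a $K$-conditioned product of at least $m_0(K)$ factors, then*
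$$f^*(\xi)=\min\{\tau: f(y)-\xi^Ty+\tau\text{ is a sum of squares of polynomials in }y\}.$$

*Proof.* Every admissible $\tau$ is at least $f^*(\xi)$. For $\tau=f^*(\xi)$, the polynomial is sos-convex and attains the minimum value $0$. Such a polynomial is a sum of squares [7, Lemma 8]. ∎

## 2. Main Results

For $x,y\in\mathbf R^n$ with $y\ne0$, define $Y_i$, $a_i$ and $b_i\ge0$ by
$$Y_i=y^TA_iy,\qquad a_i=\frac{x^TA_iy}{Y_i},\qquad a_i^2+b_i^2=\frac{x^TA_ix}{Y_i}.$$
Let $\bar a$ be the mean of the $a_i$. Sums over $i\ne j$ run over ordered pairs. Expanding $f(y+tx)$ gives
$$\frac{H_f}{2f}=\sum_i(a_i^2+b_i^2)+2\sum_{i\ne j}a_ia_j=\sum_ib_i^2-\sum_i(a_i-\bar a)^2+(2m^2-m)\bar a^2. \tag{2.1}$$

The first lemma is a relative of [13, Lemma 2.2] and, for diagonal matrices, of Hopf's inequality [10]. We make no claim of novelty for it.

**Lemma 2.1.** *Let $\mu=(K^{1/4}-K^{-1/4})^2/4$. Every $K$-conditioned tuple satisfies*
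$$\sum_i(a_i-\bar a)^2\le\mu\sum_ib_i^2 .$$
*In particular, $f$ is convex if $K\le K_*$.*

*Proof.* We may assume that $x$ and $y$ are linearly independent. On their span, in the basis $y,x$, the form $q_i/Y_i$ has the matrix
$$G_i=\begin{pmatrix}1&a_i\\a_i&a_i^2+b_i^2\end{pmatrix}.$$
The eigenvalues of $G_i^{-1}G_j$ have ratio at most $K$. Comparing its trace and determinant gives
$$(a_i-a_j)^2+b_i^2+b_j^2\le(K^{1/2}+K^{-1/2})b_ib_j=(4\mu+2)b_ib_j .$$
Hence $|a_i-a_j|\le\sqrt\mu\,(b_i+b_j)$. The intervals with centers $a_i$ and radii $\sqrt\mu\,b_i$ meet pairwise, so they share a point $a$. Then $\sum(a_i-\bar a)^2\le\sum(a_i-a)^2\le\mu\sum b_i^2$. Since $\mu$ increases with $K$ and equals $1$ at $K_*$, the last assertion follows from (2.1). ∎

To construct examples above the threshold we work on great circles. Given orthonormal $x,y$, primes denote derivatives at $\theta=0$ along $y\cos\theta+x\sin\theta$. We write $L=\log f$.

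**Lemma 2.2.** *For orthonormal $x,y$,*
$$H_f(x,y)=f(y)\,(L''+2m+L'^2).$$
*If $L''+2m\ge0$ for all orthonormal pairs, then $f$ is convex.*

*Proof.* Differentiation gives $L'=2\sum a_i$ and $L''+2m=2\sum(b_i^2-a_i^2)$, so the formula follows from (2.1). If $L''+2m\ge0$, then $\sum(a_i-\bar a)^2\le\sum b_i^2$. This inequality is preserved by scaling $x$ or $y$ and by adding a multiple of $y$ to $x$. It therefore holds for all pairs, and (2.1) applies. ∎

The next lemma will give a convex product whose Hessian degenerates along a whole sphere, with a quadratic lower bound away from that sphere.

**Lemma 2.3.** *Let $\rho>0$ satisfy $\frac12<\rho^2\le\frac7{12}$, and let $B$ be symmetric with $B^2=I$. For orthonormal $x,y$, put $h=y^TBy$, $p=x^TBy$ and $\omega=\sqrt{1-p^2}$. Then*
$$E:=8\rho^2+\big(\log(1-\rho^2h^2)\big)''\ge\omega^2 .$$
*If $\omega=0$, then $h=0$ and $E=0$.*

*Proof.* Put $g=x^TBx$. Since $h'=2p$ and $h''=2(g-h)$,
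$$\frac E{8\rho^2}=1-\frac{p^2(1+\rho^2h^2)}{(1-\rho^2h^2)^2}-\frac{h(g-h)}{2(1-\rho^2h^2)} .$$
Also $h^2+p^2\le|By|^2=1$, which gives the last assertion.

Replacing $B$ by $-B$ if necessary, assume $h\ge0$. If $h=1$, then $p=0$ and $E\ge8\rho^2>1$. Otherwise $I-B\succeq0$ gives $g\le1-p^2/(1-h)$. Substituting this bound gives a lower estimate for $E/(8\rho^2)$ that is affine in $p^2\in[0,1-h^2]$. Its values at the two endpoints are
$$1-\frac{h(1-h)}{2(1-\rho^2h^2)}\ge\frac34\qquad\text{and}\qquad\frac{(2-3\rho^2)h^2+\rho^4h^4}{(1-\rho^2h^2)^2}\ge\frac{h^2}4 .$$
Thus the estimate is at least $(1-p^2)/4$ throughout the interval, and $E\ge2\rho^2\omega^2\ge\omega^2$. ∎

Now write $y=(u,z)\in\mathbf R^n\times\mathbf R$, take $B=\operatorname{diag}(I_n,-1)$, and put
$$Q_\sigma(y)=|y|^2+\sigma y^TBy,\qquad\sigma=\pm\rho .$$
We examine the effect of replacing $Q_\sigma^2$ by $(Q_\sigma+\varepsilon c)(Q_\sigma-\varepsilon c)$. The main term turns out to have opposite signs for the two values of $\sigma$.

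**Lemma 2.4.** *Let $\rho$ and $\omega$ be as in Lemma 2.3, let $c$ be a quadratic form in $u$ with $|c(u)|\le|u|^2$, and let $0<\varepsilon\le\frac1{10}$. Then $G=\log(1-\varepsilon^2c^2/Q_\sigma^2)$ satisfies, with absolute implied constants,*
$$G'=O\big(\varepsilon^2(c^2+\omega^2)\big),$$
$$G''=-8(1-\sigma)(1-3\sigma)\varepsilon^2c^2+O\big(\varepsilon^2\omega(\omega+|c|)+\varepsilon^4c^4\big).$$

*Proof.* Changing the sign of $x$, assume $p\ge0$. Then $|x-By|^2=2-2p\le2\omega^2$ and $|h|\le\omega$. The vectors $By$ and $y$ have the same $u$-component, so
$$c'=2c+O(\omega),\qquad c''=O(\omega),$$
$$Q_\sigma=1+O(\omega),\qquad Q_\sigma'=2\sigma+O(\omega),\qquad Q_\sigma''=O(\omega).$$
Also $Q_\sigma\ge1-\rho>\frac15$. Put $\psi=c/Q_\sigma$. Differentiating $c=\psi Q_\sigma$ gives
$$\psi=c+O(\omega),\qquad\psi'=2(1-\sigma)c+O(\omega),\qquad\psi''=-8\sigma(1-\sigma)c+O(\omega).$$
Hence $\Gamma=\psi^2$ and its first two derivatives are $O(c^2+\omega^2)$, and
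$$\Gamma''=2\psi'^2+2\psi\psi''=8(1-\sigma)(1-3\sigma)c^2+O\big(\omega(\omega+|c|)\big).$$
Finally, $\varepsilon^2\Gamma\le\frac14$. So $G'=O(\varepsilon^2|\Gamma'|)$ and $G''=-\varepsilon^2\Gamma''+O\big(\varepsilon^4(|\Gamma\Gamma''|+\Gamma'^2)\big)$. ∎

The following theorem encodes the sign of an arbitrary quartic form in the convexity of a product. It requires only a relative gap, so it applies even when the quartic has zeros or takes doubly exponentially small values.

**Theorem 2.5.** *Fix $K>K_*$. Let $c_1,\dots,c_N,d_1,\dots,d_N$ be rational quadratic forms on $\mathbf R^n$, let $0<\delta<1$ be rational, and put $C=\sum c_l^2$ and $D=\sum d_l^2$. One can construct in polynomial time a $K$-conditioned product $f$ of $O(N)$ rational forms on $\mathbf R^{n+1}$ such that:*

*(i) if $C-D\ge\delta(C+D)$ everywhere, then $f$ is convex;*

*(ii) if $C-D<-\delta(C+D)$ somewhere, then $f$ is not convex.*

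*If all $c_l$ and $d_l$ are diagonal, so are the factors of $f$.*

*Proof.* Implied constants depend only on $K$. The function $((1+\rho)/(1-\rho))^2$ equals $K_*$ at $\rho=1/\sqrt2$. Fix a rational $\rho$ as in Lemma 2.3 at which it is less than $K$. Choose positive integers $\alpha,\beta$ with
$$\lambda:=8\alpha(1-\rho)(3\rho-1)=8\beta(1+\rho)(1+3\rho).$$
Divide all $c_l,d_l$ by a common integer so that their matrices have norm at most $1/(2N)$. Then $C+D\le1$ on the unit ball. Let $r\ge2(\alpha+\beta)N$ be the least integer for which $s=(4\rho^2-2)r$ is an integer. Put $\varepsilon=\varepsilon_0\delta$, where $\varepsilon_0=\varepsilon_0(K)$ is a sufficiently small positive rational, and define
$$f=|y|^{2s}(Q_\rho Q_{-\rho})^r\prod_{l=1}^N\left(1-\frac{\varepsilon^2c_l^2}{Q_\rho^2}\right)^{\alpha}\left(1-\frac{\varepsilon^2d_l^2}{Q_{-\rho}^2}\right)^{\beta}. \tag{2.2}$$
This is a product of $m=s+2r=4\rho^2r$ forms, each of which is one of
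$$|y|^2,\qquad Q_{\pm\rho},\qquad Q_\rho\pm\varepsilon c_l,\qquad Q_{-\rho}\pm\varepsilon d_l .$$
Their eigenvalues lie in $[1-\rho-\varepsilon,1+\rho+\varepsilon]$, so $f$ is $K$-conditioned for small $\varepsilon_0$.

On the unit sphere $Q_\rho Q_{-\rho}=1-\rho^2h^2$. Using $2m=8\rho^2r$, Lemma 2.4 and the inequality $\varepsilon^2\omega|c|\le\varepsilon\omega^2+\varepsilon^3c^2$, we obtain
$$L''+2m=rE+\lambda\varepsilon^2(C-D)+O(N\varepsilon\omega^2)+O\big(\varepsilon^3(C+D)\big).$$
For small $\varepsilon_0$, the first error is at most $r\omega^2\le rE$ in absolute value, and the second is at most $\lambda\varepsilon^2\delta(C+D)$. Lemma 2.2 now gives (i).

Next take $|u|^2=\frac12$, $y=(u,1/\sqrt2)$ and $x=By$. This pair is orthonormal and has $\omega=0$. Lemmas 2.3 and 2.4 give
$$L''+2m=\lambda\varepsilon^2(C-D)+O\big(\varepsilon^4(C+D)^2\big),\qquad L'=O\big(\varepsilon^2(C+D)\big). \tag{2.3}$$
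In case (ii), homogeneity allows us to choose such a $u$ with $C-D<-\delta(C+D)$. For small $\varepsilon_0$ we then have $L''+2m+L'^2<0$, so $H_f(x,y)<0$. ∎

*Proof of Theorem 1.2.* (a) With auxiliary variables for the quotients in (2.1), nonconvexity is an existential sentence of polynomial size. So the problem is in $\forall\mathbf R$.

Deciding whether integer polynomials of degree at most two have a common zero in the closed unit ball is $\exists\mathbf R$-complete [18, Lemma 3.9]. Homogenize them and express the ball constraint as an equation with a squared slack variable. This shows that it is $\exists\mathbf R$-hard to decide whether integer quadratic forms $g_1(v),\dots,g_k(v)$ have a common nonzero real zero. If they have none, [12, Theorem 1] gives
$$\sum_ig_i(v)^2\ge2^{-2^J}|v|^4, \tag{2.4}$$
where $J$ is an explicit integer bounded by a polynomial in the input length.

We use repeated squaring, as in [19, 4]. In the variables $u=(v,t_0,\dots,t_J,w)$, let the forms $c_l$ be the $g_i(v)$ together with
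$$t_0^2-|v|^2,\qquad t_0^2-w^2-\sum_{j=1}^Jt_j^2,\qquad t_0t_1-\frac{t_0^2}8,\qquad t_0t_{j+1}-t_j^2\quad(1\le j<J).$$
Let $d_1=t_0t_J/18$, and let the other $d_l$ be zero.

If the $g_i$ have a common unit zero $v$, take $t_0=1$, $t_j=8^{-2^{j-1}}$ and $w^2=1-\sum_{j\ge1}t_j^2$. At this point $C=0<D$.

If they have no such zero, we claim that $D\le C/4$ everywhere. By homogeneity we may assume $t_0=1$, since $D=0$ when $t_0=0$. With $e=\sqrt C$, we must show that $|t_J|\le9e$. If $e\ge\frac18$, then $t_J^2\le1+e$ gives $|t_J|\le1+e\le9e$.

Suppose $e<\frac18$, and put $\tau_j=2^{-1-2^{j-1}}$, so that $\tau_{j+1}=2\tau_j^2$. We have $|t_1|\le\frac18+e\le\tau_1$ and
$$|t_{j+1}|\le t_j^2+e\le\max(2t_j^2,2e).$$
Since $8e^2\le2e$, induction gives $|t_j|\le\max(\tau_j,2e)$. Also $|v|^2\ge\frac78$, so (2.4) gives $e\ge\tau_J$. Thus $|t_J|\le2e$, proving the claim.

Theorem 2.5 with $\delta=\frac12$ now produces a product that is convex exactly when the $g_i$ have no common nonzero zero.

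(b) We first restate Theorem 2.5 in a convenient form. Let $\Psi=\sum_{l=1}^Ng_l\tilde g_l$, with $g_l,\tilde g_l$ rational diagonal quadratic forms, and let $0<\eta<1$ be rational. Suppose that
$$\min_{|u|=1}\Psi(u)\ge\eta\qquad\text{or}\qquad\min_{|u|=1}\Psi(u)\le-\eta . \tag{2.5}$$
Take $c_l=(g_l+\tilde g_l)/2$ and $d_l=(g_l-\tilde g_l)/2$, so that $\Psi=C-D$. Compute a positive integer $M$ with $C+D\le M|u|^4$, and put $\delta=\eta/(2M)$. We obtain a diagonal product of $O(N)$ factors that is convex exactly in the first case of (2.5).

Given a graph on $n$ vertices and $2\le k\le n$, put $\eta=1/(2k(k-1))$ and
$$\Psi=\Big(1-\frac1k-\eta\Big)|u|^4-2\sum_{\{i,j\}\text{ an edge}}u_i^2u_j^2 .$$
By the Motzkin-Straus theorem [14], the subtracted term has maximum $1-1/k_0$ on the unit sphere, where $k_0$ is the clique number. Hence (2.5) holds, and its first case occurs exactly when there is no clique of size $k$. All numerators and denominators in the factors of (2.2) are bounded by a polynomial in $n$, so the hardness is strong.

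(c) Grigoriev and Pasechnik [5, Theorem 1.2] decide whether a polynomial of degree $d$ in $k$ quadratic functions on $\mathbf R^n$ has a real zero. Their algorithm takes time $(dn)^{O(k)}$ times a polynomial in the bit size of the data. Here $H_f$ is a polynomial of degree $m$ in $3m$ quadratic forms in $(x,y)$, and $f$ is nonconvex exactly when $H_f+1$ has a real zero. This proves the upper bound.

By [11] and the standard reduction from 3-SAT, ETH implies that for some $\epsilon>0$, Subset Sum with $\nu$ integers of $O(\nu)$ bits cannot be solved in time $O(2^{\epsilon\nu})$. We pass to $k$-SUM in the usual way (compare [15]). Fix $k$, split the integers into $k$ nearly equal groups, and let $S_j$ be the set of subset sums of the $j$th group. We must decide whether the target $\tau$ equals $s_1+\dots+s_k$ for some $s_j\in S_j$. Let $R\ge1$ be an integer bounding the absolute values of all elements of the $S_j$.

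Introduce variables $u_{j,s}$ for $s\in S_j$, and the diagonal forms
$$T_j=\sum_su_{j,s}^2,\qquad M_j=\sum_ss\,u_{j,s}^2,\qquad W_j=\sum_ss^2u_{j,s}^2,\qquad T=|u|^2/k .$$
Put
$$\Psi_0=\sum_j(T_j-T)^2+\sum_j(T_jW_j-M_j^2)+\Big(\sum_jM_j-\tau T\Big)^2 .$$
Every summand is nonnegative, and a solution $s_1,\dots,s_k$ gives a nonzero zero of $\Psi_0$.

Conversely, suppose that $T=1$ and $\Psi_0<\zeta^2$, where $\zeta=1/(3kR)$. Then $|T_j-1|<\zeta$. The quantity $T_jW_j-M_j^2$ is $T_j^2$ times the variance of a distribution on $S_j$ with mean $M_j/T_j$. So some $s_j\in S_j$ satisfies $|M_j-T_js_j|<\zeta$. It follows that
$$\Big|\sum_js_j-\tau\Big|<\zeta\big(1+k(1+R)\big)\le1,$$
and the $s_j$ form a solution.

Thus $\Psi=\Psi_0-\eta|u|^4$, with $\eta=\zeta^2/(2k^2)$, satisfies (2.5), and its first case occurs exactly when there is no solution. It is a sum of $O(k)$ products of diagonal forms. For a constant $c_1=c_1(K)$, the resulting product has at most $c_1k$ factors and is constructed in time $O_k(2^{c_1\nu/k})$. An algorithm with running time $O(\ell^a)$, $a\ge1$, for such products must therefore have $a\ge\epsilon k/c_1$. Taking $k=\lfloor m/c_1\rfloor$ completes the proof. ∎

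We turn to sums of squares below the threshold. The plan is to find certificates of bounded degree for a fixed number of factors, average them over subsets of the factors, and then remove the excess degree.

From here through the proof of Theorem 1.3(a), $y$ lies on the unit sphere. Let $\mathcal S_d$ be the cone of functions that agree there with a sum of squares of forms of degree $d$ in $y$. Define $\mathcal T_d$ in the same way, using forms that are linear in $x$ and of degree $d$ in $y$. Multiplication by $|y|^2$ shows that both families increase with $d$. Also
$$\mathcal S_d\mathcal S_e\subset\mathcal S_{d+e},\qquad\mathcal S_d\mathcal T_e\subset\mathcal T_{d+e}.$$
A polynomial that is even or odd in $y$ agrees on the sphere with a form of the same degree. By homogeneity, a product of $m$ factors is sos-convex if $H_f\in\mathcal T_{m-1}$.

**Lemma 2.6.** *Let $\varphi$ be a real polynomial in $N$ variables, and let $\eta,\Lambda>0$. There is $d=d(\varphi,\eta,\Lambda)$ with the following property. Suppose that $B_1,\dots,B_N$ are real $n\times n$ matrices of norm at most $\Lambda$, and that $\varphi\ge\eta$ on*
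$$\Omega=\operatorname{conv}\{(y^TB_1y,\dots,y^TB_Ny):|y|=1\}.$$
*Then $\varphi(y^TB_1y,\dots,y^TB_Ny)\in\mathcal S_d$.*

*Proof.* Fix a cubical grid in $\mathbf R^N$, and let $\Pi$ be the convex hull of the closed cubes that meet $\Omega\subset[-\Lambda,\Lambda]^N$. Since $\Omega$ is convex, every point of $\Pi$ is within one cube diameter of $\Omega$. By uniform continuity, a mesh depending only on $\varphi,\eta,\Lambda$ ensures that $\varphi>0$ on $\Pi$.

Handelman's theorem [6] says that a polynomial positive on a full-dimensional polytope is a nonnegative combination of products of affine functions that are nonnegative on the polytope. After substitution, each such affine function is a positive semidefinite quadratic form on the sphere, and so belongs to $\mathcal S_1$. Only finitely many polytopes $\Pi$ can occur, which gives a uniform $d$. ∎

Call a tuple *$K$-normalized* if it is $K$-conditioned and $I\preceq A_i\preceq KI$ for all $i$. Given a polynomial $e$ in one variable, write
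$$w_i=a_i^2+e(Y_i)^2b_i^2 .$$

**Lemma 2.7.** *Let $1<K<K_*$. There are integers $s\ge2$ and $d$, a number $\gamma>0$, and a polynomial $e$ with $e(0)=1$ and $e(1)=0$, such that the following holds. For every $K$-normalized $s$-tuple, in any dimension, the function*
$$T=\frac1s\sum_{i=1}^s\big[(1-\gamma)(a_i^2+b_i^2)-2w_i\big]+\frac2{s(s-1)}\sum_{i\ne j}a_ia_j$$
*satisfies $Y_1\cdots Y_s\,T\in\mathcal T_d$.*

*Proof.* The constant $\mu$ of Lemma 2.1 is less than $1$. Choose $s$ and $\zeta>0$ so that
$$4\gamma:=1-2\zeta^2-\mu\frac{s+1}{s-1}>0 .$$
Take $e(t)=(1-t)(1-t/K)^j$, with $j$ so large that $|e|\le\zeta$ on $[1,K]$.

Let $V$ and $\beta$ be the means of $(a_i-\bar a)^2$ and of $b_i^2$. The mean of $a_i^2+b_i^2$ is $\beta+V+\bar a^2\ge|x|^2/K$. The mean of $a_ia_j$ over $i\ne j$ is $\bar a^2-V/(s-1)$. Since $V\le\mu\beta\le\beta$,
$$T+\gamma(\beta+V+\bar a^2)\ge(1-2\zeta^2)\beta-\frac{s+1}{s-1}V+\bar a^2\ge4\gamma\beta+\bar a^2\ge2\gamma(\beta+V+\bar a^2).$$
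Thus $T\ge\gamma|x|^2/K$.

We have $w_i=e(Y_i)^2(a_i^2+b_i^2)+(1-e(Y_i)^2)a_i^2$, and $1-e(t)^2$ is divisible by $t$. Hence $Y_1\cdots Y_sT=x^TMx$, where
$$M=\sum_ig_iA_i+\sum_{i,j}g_{ij}A_iyy^TA_j\succeq\frac\gamma KI .$$
Here $g_i$ and $g_{ij}=g_{ji}$ are fixed polynomials in $Y_1,\dots,Y_s$, and
$$g_i=\frac1s\big(1-\gamma-2e(Y_i)^2\big)\prod_{j\ne i}Y_j$$
is positive on $[1,K]^s$. All constants chosen below are independent of the tuple, of $y$ and of the dimension.

Choose $\Lambda$ so that always $M\preceq\Lambda I$, and so that $K\sum g_i<\Lambda$ on $[1,K]^s$. Put
$$U=I-M/\Lambda,\qquad U_0=I-\sum_ig_iA_i/\Lambda .$$
Then $U_0=\sum_{i=0}^s\pi_iC_i$, where
$$\pi_i=Kg_i/\Lambda,\quad C_i=I-A_i/K\quad(i\ge1),\qquad\pi_0=1-\sum_{i\ge1}\pi_i,\quad C_0=I .$$
We have $\|C_i\|\le\chi_i$, where $\chi_0=1$ and $\chi_i=1-1/K$ for $i\ge1$. Put $\nu=\sum\pi_i\chi_i$. All $\pi_i$ are positive on $[1,K]^s$, and there is a constant $r<1$ with $\|U\|\le r$ and $\|U_0\|\le\nu\le r$.

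The matrix $U-U_0$ has rank at most $s$. By telescoping, the symmetric matrix $Z=U^k-U_0^k$ has rank at most $ks$, and its norm is at most $2r^k$. We can therefore fix $k$ so that
$$\varphi:=1-2\nu^{2k}-2\operatorname{tr}Z^2\ge1-(2+8ks)r^{2k}\ge\tfrac12 . \tag{2.6}$$

Every term in the expansion of $Z$ contains a factor $yy^T$. Consequently $\varphi$ is a fixed polynomial in the numbers $y^TPy$, where $P$ runs over the words of length at most $4k$ in $A_1,\dots,A_s$. Consider a convex combination, with weights $\lambda_l$, of the lists of these numbers at unit vectors $y_l$. It is the corresponding list for the matrices $A_i\oplus\dots\oplus A_i$ at the unit vector $(\sqrt{\lambda_l}\,y_l)_l$. These matrices again form a $K$-normalized tuple. So (2.6) holds on the whole convex hull, and Lemma 2.6 applies to $\varphi$. It also applies to each $\pi_i$. Hence $\varphi,\pi_0,\dots,\pi_s\in\mathcal S_{d_1}$ for some $d_1=d_1(K)$.

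The parallelogram law gives
$$\begin{aligned}|x|^2-|U^kx|^2={}&\varphi|x|^2+|U_0^kx-Zx|^2\\&+2\big(|x|^2\operatorname{tr}Z^2-|Zx|^2\big)+2\big(\nu^{2k}|x|^2-|U_0^kx|^2\big).\end{aligned}$$
The first bracket on the second line is a sum of squares, by Lagrange's identity applied to each row of $Z$. The second bracket equals
$$\sum_{i_1,\dots,i_{2k}}\pi_{i_1}\cdots\pi_{i_{2k}}\big(\chi_{i_1}\cdots\chi_{i_{2k}}|x|^2-x^TC_{i_1}\cdots C_{i_{2k}}x\big),$$
in which each quadratic form in $x$ is positive semidefinite and independent of $y$. The entries of $U$ and $U_0$ are even polynomials in $y$ of bounded degree. Therefore $|x|^2-|U^kx|^2\in\mathcal T_{d_2}$ for some $d_2=d_2(K)$.

Finally, $t^{2k}-2kt+2k-1$ is nonnegative on $\mathbf R$, so it equals $p_1(t)^2+p_2(t)^2$ for real polynomials $p_1,p_2$. Substituting $U$ for $t$ gives
$$\frac{2k}\Lambda x^TMx=|x|^2-|U^kx|^2+|p_1(U)x|^2+|p_2(U)x|^2,$$
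which proves the lemma. ∎

For long products, the degree of the certificate depends only on the number of factors different from $|y|^2$.

**Lemma 2.8.** *Let $K,s,\gamma$ be as in Lemma 2.7. There is $d=d(K)$ such that, if $m\ge s$ and at most $l$ members of a $K$-normalized $m$-tuple differ from $I$, where $0\le l\le m$, then*
$$H_f-\frac{2\gamma m}Kf|x|^2\in\mathcal T_{l+d}.$$

*Proof.* Put $W=\sum w_i+\sum_{i\ne j}a_ia_j$ and $\theta=2/(m-1)$. Let $\overline T$ be the mean of the functions $T$ of Lemma 2.7 over all $s$-element subsets of $\{1,\dots,m\}$. Comparing coefficients with (2.1) gives
$$\frac{H_f}{2f}-\frac{\gamma m}K|x|^2=\gamma\sum_i\Big(a_i^2+b_i^2-\frac{|x|^2}K\Big)+m\overline T+\theta\sum_iw_i+(2-\theta)W .$$
We multiply each term by $f$, noting that any product of distinct factors $Y_i$ lies in $\mathcal S_l$. For the first term, use
$$Y_i\big(a_i^2+b_i^2-|x|^2/K\big)=x^T(A_i-I)x+(1-Y_i/K)|x|^2\in\mathcal T_1 .$$
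For the second, use Lemma 2.7.

For the remaining terms, put
$$x_i=e(Y_i)x+(1-e(Y_i))a_iy .$$
Because $e(0)=1$, the entries of $x_i$ are polynomials. They are linear in $x$, and even and of bounded degree in $y$. Moreover,
$$x_i^TA_iy=Y_ia_i,\qquad x_i^TA_ix_i=Y_iw_i .$$
The second identity handles $fw_i$. Now number the matrices so that $A_i=I$ for $i>l$. For those indices $a_i=x^Ty$, and $w_i=a_i^2$ because $e(1)=0$. Hence
$$fW=z^T(A_1\otimes\dots\otimes A_l)z,$$
where
$$z=(m-l)(x^Ty)\,y^{\otimes l}+\sum_{i=1}^ly^{\otimes(i-1)}\otimes x_i\otimes y^{\otimes(l-i)}.$$
The entries of $z$ are linear in $x$. In $y$ they have the parity of $l+1$, and their degree exceeds $l$ by at most a constant depending on $K$. This handles $fW$. ∎

*Proof of Theorem 1.3.* (a) Change variables and scale the factors so that $A_1=I$ and $I\preceq A_i\preceq KI$. Choose $t\in(0,1)$ with $\widetilde K:=K/(1-t)^2<K_*$, and put $\widetilde A_i=(A_i-tI)/(1-t)$. Then
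$$\widetilde A_1=I,\qquad A_i\preceq\widetilde A_i\preceq A_i/(1-t).$$
So any tuple chosen from the $\widetilde A_i$, with repetition allowed, is $\widetilde K$-normalized. With $\xi=t/(1-t)$ we have the polynomial identity
$$f=(1-t)^m\sum_{J\subset\{1,\dots,m\}}\xi^{|J|}f_J,\qquad f_J=|y|^{2|J|}\prod_{i\notin J}y^T\widetilde A_iy .$$
On the sphere, $f_J\in\mathcal S_{m-|J|}$.

Take $s,\gamma,d$ from Lemma 2.8 for $\widetilde K$. Put $p=d+1$ and $c=2\gamma/\widetilde K$, and assume $m\ge\max(s,p)$. Then
$$H_{f_J}-cm\,f_J|x|^2\in\mathcal T_{m-1}\qquad(|J|\ge p). \tag{2.7}$$
In particular, these $f_J$ are sos-convex. We show that the surplus from the terms with $|J|=p$ absorbs all terms with $|J|<p$.

Let $B_1,\dots,B_m$ be the matrices of the factors of $f_J$, and put $z=\sum_iy^{\otimes(i-1)}\otimes x\otimes y^{\otimes(m-i)}$. By (2.1),
$$H_{f_J}=4z^T(B_1\otimes\dots\otimes B_m)z-2\sum_i(x^TB_ix)f_{J\cup\{i\}} .$$
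Therefore, for every $J$,
$$H_{f_J}+2\widetilde K|x|^2\sum_if_{J\cup\{i\}}\in\mathcal T_{m-1}. \tag{2.8}$$

Since $\widetilde K-y^T\widetilde A_iy\in\mathcal S_1$, removing factors one at a time shows that
$$\widetilde K^pf_{J_2}-f_{J_1}\in\mathcal S_{m-1}\qquad(\emptyset\ne J_1\subset J_2,\ |J_2|=p).$$
Let $F$ be the mean of the $f_J$ with $|J|=p$, and fix $j<p$. Take $J_1=J\cup\{i\}$, average over $J_2$, and sum over all $i$ and all $J$ of size $j$. By symmetry, every set of size $p$ receives the same weight. Hence
$$m\binom mj\widetilde K^pF-\sum_{|J|=j}\sum_if_{J\cup\{i\}}\in\mathcal S_{m-1}.$$
Combining this with (2.7) and (2.8), we find that
$$(1-t)^{-m}H_f-m\left[c\,\xi^p\binom mp-2\widetilde K^{p+1}\sum_{j<p}\xi^j\binom mj\right]F|x|^2\in\mathcal T_{m-1}.$$
The bracket is a polynomial in $m$ with positive leading coefficient, and its coefficients depend only on $K$. It is therefore positive for $m\ge m_0(K)$. Since $F|x|^2\in\mathcal T_{m-1}$, it follows that $H_f\in\mathcal T_{m-1}$.

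(b) Hilbert [8] showed that some nonnegative quartic form in four variables is not a sum of squares. The cone of sums of squares is closed, so there is a rational positive definite quartic form $\Psi(v)$, $v\in\mathbf R^4$, that is not a sum of squares.

Writing each monomial as a product of two quadratic forms, we obtain $\Psi=C-D$ with $C$ and $D$ sums of squares of rational quadratic forms. By compactness, $C-D\ge\delta(C+D)$ for some rational $\delta\in(0,1)$. Regard these as forms in $u=(v,w)\in\mathbf R^5$ that do not involve $w$. Theorem 2.5 gives a convex $K$-conditioned product $f$ on $\mathbf R^6$.

For $v$ near $0$, substitute the analytic functions
$$y=\Big(v,\sqrt{\tfrac12-|v|^2},\tfrac1{\sqrt2}\Big),\qquad x=By .$$
Lemma 2.2, applied to $f^k$, and (2.3) give
$$gH_{f^k}=gf^k\big(k(L''+2m)+k^2L'^2\big)=c_0\Psi(v)+O(|v|^5)$$
with $c_0>0$. We finish with the classical argument on lowest-order terms (see [17]). If $gH_{f^k}$ were a sum of squares, each function being squared would vanish to second order at $v=0$. The squares of their quadratic Taylor terms would then sum to $c_0\Psi$, contrary to the choice of $\Psi$. ∎

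*Remark.* Taking $l=m$ in Lemma 2.8 gives a certificate with multiplier $|y|^{2d+2}$, in the spirit of Reznick's uniform denominators [16], with an exponent independent of the dimension and of $m$. We have not estimated $m_0(K)$. Theorem 1.3 leaves open whether all $K$-conditioned products are sos-convex when $K=K_*$, or when $K<K_*$ and $m<m_0(K)$.

## REFERENCES

[1] A. A. Ahmadi, A. Olshevsky, P. A. Parrilo, and J. N. Tsitsiklis, *NP-hardness of deciding convexity of quartic polynomials and related problems*, Math. Program., 137 (2013), pp. 453-476.

[2] A. A. Ahmadi and P. A. Parrilo, *A convex polynomial that is not sos-convex*, Math. Program., 135 (2012), pp. 275-292.

[3] A. A. Ahmadi and P. A. Parrilo, *A complete characterization of the gap between convexity and sos-convexity*, SIAM J. Optim., 23 (2013), pp. 811-833.

[4] M. Bläser, S. Dutta, and G. Jindal, *Problems from optimization and computational algebra equivalent to Hilbert's Nullstellensatz*, arXiv:2510.19704, 2025.

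[5] D. Grigoriev and D. V. Pasechnik, *Polynomial-time computing over quadratic maps I: sampling in real algebraic sets*, Comput. Complexity, 14 (2005), pp. 20-52.

[6] D. Handelman, *Representing polynomials by positive linear functions on compact convex polyhedra*, Pacific J. Math., 132 (1988), pp. 35-62.

[7] J. W. Helton and J. Nie, *Semidefinite representation of convex sets*, Math. Program., 122 (2010), pp. 21-64.

[8] D. Hilbert, *Über die Darstellung definiter Formen als Summe von Formenquadraten*, Math. Ann., 32 (1888), pp. 342-350.

[9] J.-B. Hiriart-Urruty, *Potpourri of conjectures and open questions in nonlinear analysis and optimization*, SIAM Rev., 49 (2007), pp. 255-273.

[10] E. Hopf, *An inequality for positive linear integral operators*, J. Math. Mech., 12 (1963), pp. 683-692.

[11] R. Impagliazzo, R. Paturi, and F. Zane, *Which problems have strongly exponential complexity?*, J. Comput. System Sci., 63 (2001), pp. 512-530.

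[12] G. Jeronimo, D. Perrucci, and E. Tsigaridas, *On the minimum of a polynomial function on a basic closed semialgebraic set and applications*, SIAM J. Optim., 23 (2013), pp. 241-255; arXiv:1112.0544.

[13] M. Lin and G. Sinnamon, *A condition for convexity of a product of positive definite quadratic forms*, SIAM J. Matrix Anal. Appl., 32 (2011), pp. 457-462.

[14] T. S. Motzkin and E. G. Straus, *Maxima for graphs and a new proof of a theorem of Turán*, Canad. J. Math., 17 (1965), pp. 533-540.

[15] M. Pătraşcu and R. Williams, *On the possibility of faster SAT algorithms*, in Proc. 21st ACM-SIAM Symposium on Discrete Algorithms, 2010, pp. 1065-1075.

[16] B. Reznick, *Uniform denominators in Hilbert's seventeenth problem*, Math. Z., 220 (1995), pp. 75-97.

[17] B. Reznick, *Some concrete aspects of Hilbert's 17th problem*, Contemp. Math., 253 (2000), pp. 251-272.

[18] M. Schaefer, *Realizability of graphs and linkages*, in Thirty Essays on Geometric Graph Theory, Springer, New York, 2013, pp. 461-482.

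[19] M. Schaefer and D. Štefankovič, *Fixed points, Nash equilibria, and the existential theory of the reals*, Theory Comput. Syst., 60 (2017), pp. 172-193.

[20] Y. Xia, *A note on Legendre-Fenchel conjugate of the product of two positive-definite quadratic forms*, J. Oper. Res. Soc. China, 1 (2013), pp. 333-338.

[21] Y.-B. Zhao, *The Legendre-Fenchel conjugate of the product of two positive definite quadratic forms*, SIAM J. Matrix Anal. Appl., 31 (2010), pp. 1792-1811.

[22] Y.-B. Zhao, *Convexity conditions and the Legendre-Fenchel transform for the product of finitely many positive definite quadratic forms*, Appl. Math. Optim., 62 (2010), pp. 411-434.
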